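\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\extp}[1]{\mathrm{ext}_1(#1)}
\newcommand{\extr}[1]{\mathrm{ext}_2(#1)}
\newcommand{\co}[1]{\mathrm{co}(#1)}
\newcommand{\cone}[1]{\mathrm{cone}(#1)}
\newcommand{\inte}[1]{\mathrm{int}(#1)}
\newcommand{\supp}[1]{\delta^*(#1,C)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{define}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[The Factorization Theorem for Non-compact Convex Sets]
{A Short Proof of the Factorization Theorem for Non-compact Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Wang and Zhi which relates cone lifts of a closed convex set and of its recession cone to cone factorizations of a slack operator. The proof uses only separation and the representation of a convex set by extreme points and rays. Every linear relation among the factors of the extreme points and rays also holds among the points and rays themselves, and the resulting linear map lifts the set and its recession cone at once. The same argument covers translated cones, sets which are not full dimensional and, after a necessary correction of the statement, sets containing lines.
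\end{abstract}
\maketitle

\section{Introduction}
An optimization problem with many constraints can often be rewritten with few constraints once new variables are allowed. In \cite{Y}, Yannakakis showed that for a polytope such reformulations correspond to nonnegative factorizations of the slack matrix. This was carried over to semidefinite lifts of polytopes in \cite{FMPTW}, and to lifts of convex bodies to any closed convex cone $K$ in \cite{GPT}; see the survey \cite{FGPST}. In \cite[Theorem 3.13]{WZ}, Wang and Zhi extended the correspondence to non-compact sets. Let $C$ be a full dimensional closed convex set which has no lines and is not a translated cone. Their theorem says that a proper $K$-lift of $C$ together with its recession cone yields a $K$-factorization of the slack operator, and that a $K$-factorization yields a $K$-lift of both sets.

The only earlier proof of this theorem that we know is the original one. It decomposes three polar sets of $C$ with the help of four families of extreme vectors \cite[Remark 3.2, Theorem 3.3]{WZ}, and derives an inequality description of $C$ in three cases \cite[Theorem 3.5]{WZ}. It recognizes translated cones by means of closures of convex functions and the barrier cone \cite[Theorem 3.6]{WZ}. It then adapts the argument of \cite{GPT}, which rests on strong duality in conic programming. Short arguments are known for polyhedra \cite[Theorem 1]{BFPS} and for cones \cite[Theorem 3.3]{S}, \cite[Theorems 2.2 and 3.6]{DN}. However, one cannot simply replace $C$ by the closed cone over it, since that cone may have no $K$-lift when $C$ has one (see Example \ref{hyperbola}).

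{\bf Our contribution:} We prove the theorem with its original hypotheses and slack operator (Theorem \ref{main}), using no result of \cite{WZ} or \cite{GPT}.
\begin{itemize}
\item The three polar sets are slices of one cone. A single decomposition of that cone into extreme rays gives the inequality description of $C$.
\item Given a factorization, we send each factor back to the point or ray it came from. One computation shows that this extends to a linear map, and this map is the lift. The computation replaces the theorem on translated cones, the elimination of variables and the passage from an affine map to a linear one. The recession cone needs no separate treatment.
\item Given a lift, each dual factor is the normal of a separating hyperplane. No dual program is formed.
\item The other factorization theorems of \cite[Section 3]{WZ} follow from the same proof. For sets containing lines the converse is false as stated there (see Example \ref{strip}), and we prove a corrected version.
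\end{itemize}

Several ingredients are borrowed. Homogeneous coordinates and the cone of valid inequalities are classical \cite{R}. Lemma \ref{dual} is an affine form of Krein's extension theorem and a special case of conic duality, and its proof is a trimmed version of the usual separation argument. Taking preimages as primal factors goes back to \cite{Y,GPT}. The affine span of these factors is used in \cite[Theorem 2.12]{GPT} to make an already constructed lift symmetric. For pointed cones, an injectivity argument related to our computation appears in \cite[Theorem 3.6]{DN}.

Section \ref{prelim} fixes notation and states the textbook results we use. Section \ref{lifts} contains the proof, which consists of Lemmas \ref{dual} and \ref{ineq} and the argument after Theorem \ref{main}, and then treats the remaining classes of sets. Statement numbers refer to the arXiv versions of the cited papers.

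\section{Preliminary}\label{prelim}
We write $\co{X}$ and $\cone{X}$ for the sets of convex and of nonnegative combinations of elements of $X$, with $\cone{\emptyset}=\{0\}$. The {\it dual} of a convex cone $K$ is $K^*=\{b\mid \ip{z}{b}\geq 0,\ \forall z\in K\}$. A closed convex cone is {\it pointed} if $K\cap -K=\{0\}$, or equivalently if it has no lines. A {\it translated cone} is the sum of a point and a cone.

Let $C\subset\RR^n$ be a non-empty closed convex set. Its {\it support function} is $\supp{y}=\sup_{x\in C}\ip{x}{y}$, and its {\it recession cone} is $0^+C=\{x\mid C+\RR_+x\subseteq C\}$. The set of its extreme points is $\extp{C}$. If $C$ is a cone, $\extr{C}$ consists of one nonzero vector from each extreme ray. Two facts are immediate from the definitions.
\begin{itemize}
\item[(F1)] If $C$ is the solution set of a family of inequalities $\ip{x}{y}\leq\beta$, then $0^+C$ is the solution set of the corresponding inequalities $\ip{x}{y}\leq 0$.
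\item[(F2)] A face of $C$ meets each convex subset $C'\subseteq C$ in a face of $C'$.
\end{itemize}

\begin{theorem}\cite[Theorems 11.3 and 11.5]{R}\label{sep}
If $N$ and $P$ are disjoint non-empty convex sets in $\RR^m$, there is $b\neq 0$ with $\ip{z}{b}\leq\ip{w}{b}$ for all $z\in N$, $w\in P$. A closed convex set is the intersection of the closed half-spaces containing it.
\end{theorem}

\begin{theorem}\cite[Theorem 18.5]{R}\label{klee}
A non-empty closed convex set $C$ with no lines equals $\co{\extp{C}}+0^+C$. A pointed closed convex cone $P$ equals $\cone{\extr{P}}$.
\end{theorem}

\section{Cone lifts of non-compact convex sets}\label{lifts}
Throughout, $K\subset\RR^m$ is a full dimensional closed convex cone and $C\subset\RR^n$ is a non-empty closed convex set. To treat a set and its recession cone together, we put $C[1]=C$ and $C[0]=0^+C$. For an affine subspace $L$ this gives $L[1]=L$ and $L[0]=L-L$.

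\begin{define}\cite[Definition 3.11]{WZ}
A {\it $K$-lift} of $C$ is given by an affine subspace $L\subset\RR^m$ and a linear map $\pi:\RR^m\to\RR^n$ with
\begin{equation}\label{lift}
C[t]=\pi(K\cap L[t])\quad\text{for } t=0,1.
\end{equation}
It is {\it proper} if $L$ meets $\inte{K}$.
\end{define}

The dual factors will come from the following lemma.

\begin{lemma}\label{dual}
Let $L$ be an affine subspace meeting $\inte{K}$, and let $f$ be an affine function on $L$ with $\inf_{K\cap L}f=0$. Then there is $b\in K^*$ such that $f(z)=\ip{z}{b}$ for all $z\in L$.
\end{lemma}
\begin{proof}
If $f$ is constant, take $b=0$. Otherwise $N=\{z\in L\mid f(z)<0\}$ is an open half-space of $L$ disjoint from $K$. Let $b\neq0$ separate $N$ from $K$ as in Theorem \ref{sep}. Since $K$ is a cone, $b\in K^*$ and $\ip{\cdot}{b}\leq 0$ on $N$. In particular $\ip{\cdot}{b}$ is constant on every line in $N$, hence along every direction of $L$ along which $f$ is constant. So there are $\lambda,c\in\RR$ with
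\[\ip{z}{b}=\lambda f(z)+c\quad\text{for all } z\in L.\]
Letting $f(z)\to0$ within $N$ gives $c\leq0$, and letting $f(z)\to 0$ within $K\cap L$ gives $c\geq0$. At a point $w\in L\cap\inte{K}$ we have $\lambda f(w)=\ip{w}{b}>0$ and $f(w)\geq 0$. Thus $\lambda>0$, and $b/\lambda$ is the required vector.
\end{proof}

\subsection{$C$ is full dimensional}\label{full}
The inequalities valid on $C$ form a closed convex cone
\[V=\{(y,\beta)\in\RR^n\times\RR\mid \ip{x}{y}\leq\beta,\ \forall x\in C\},\]
with slices $V_\beta=\{y\mid\supp{y}\leq\beta\}$. The slices $V_1$, $V_0$, $V_{-1}$ are the sets called $C^o$, $0^+C^o$, $C_3$ in \cite{WZ}. The slack operator of that paper is built from
\[D_1=\extp{V_1}\setminus\{0\},\quad D_2=\{y\in\extr{V_0}\mid\supp{y}=0\},\quad D_3=\extp{V_{-1}},\]
which we collect in one set of inequalities
\[D=(D_1\times\{1\})\cup(D_2\times\{0\})\cup(D_3\times\{-1\})\subseteq V.\]

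\begin{lemma}\label{ineq}
Let $C$ be full dimensional. Then
\begin{enumerate}
\item $\supp{y}=\beta$ for every $(y,\beta)\in D$;
\item $C=\{x\mid\ip{x}{y}\leq\beta,\ \forall (y,\beta)\in D\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For $\beta=0$ this is part of the definition. For $\beta=\pm1$, the vector $y$ is a nonzero extreme point of $V_\beta$, whereas $\supp{y}<\beta$ would put both points $(1\pm\varepsilon)y$ in $V_\beta$ for small $\varepsilon>0$.

(2) The cone $V$ is pointed because $C$ lies in no hyperplane. By Theorems \ref{sep} and \ref{klee}, $C$ is therefore cut out by the inequalities $(y,\beta)$ which span extreme rays of $V$. Discard those with $y=0$, which hold everywhere, and scale the others so that $\beta\in\{1,0,-1\}$. If $\beta=\pm1$, then $y$ is an extreme point of $V_\beta$ by (F2). If $\beta=0$, then $y$ spans an extreme ray of $V_0$ by (F2), and $\supp{y}=0$, since otherwise $(y,0)$ is the midpoint of two points $(y,\pm\varepsilon)$ of $V$. In both cases a positive multiple of $(y,\beta)$ lies in $D$.
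\end{proof}

\subsubsection{$C$ contains no lines}
We put the extreme points at height $1$ and the extreme rays at height $0$:
\[G=(\extp{C}\times\{1\})\cup(\extr{0^+C}\times\{0\}).\]
Consider the bilinear form $S((x,t),(y,\beta))=t\beta-\ip{x}{y}$. For $t=0,1$ we have
\begin{equation}\label{two}
(x,t)\in\cone{G}\iff x\in C[t]\iff S((x,t),d)\geq0,\ \forall d\in D.
\end{equation}
The first equivalence is Theorem \ref{klee}, and the second is Lemma \ref{ineq}(2) with (F1).

\begin{define}\label{fact}
The {\it slack operator} $S_C$ is the restriction of $S$ to $G\times D$. It is {\it $K$-factorizable} if there are maps $A:G\to K$ and $B:D\to K^*$ with
\[S(g,d)=\ip{A(g)}{B(d)}\quad\text{for all }(g,d)\in G\times D.\]
\end{define}
This is \cite[Definition 3.12]{WZ}: the maps $A_1,A_2$ and $B_1,B_2,B_3$ used there are the restrictions of $A$ and $B$ to the two parts of $G$ and the three parts of $D$.

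\begin{theorem}\cite[Theorem 3.13]{WZ}\label{main}
Suppose that $C$ is full dimensional, has no lines and is not a translated cone. Then a proper $K$-lift of $C$ gives a $K$-factorization of $S_C$, and a $K$-factorization of $S_C$ gives a $K$-lift of $C$.
\end{theorem}
\begin{proof}
Let $(L,\pi)$ be a proper $K$-lift. For $(x,t)\in G$, choose $A(x,t)\in K\cap L[t]$ with image $x$ under $\pi$. For $d=(y,\beta)\in D$, the function $\beta-\ip{\pi z}{y}$ has infimum $0$ on $K\cap L$ by Lemma \ref{ineq}(1). Lemma \ref{dual} gives $B(d)\in K^*$ such that
\[\ip{z}{B(d)}=t\beta-\ip{\pi z}{y}\quad\text{for all }z\in L[t]\]
holds for $t=1$, and hence, on taking differences, for $t=0$. Putting $z=A(x,t)$ gives the factorization.

Now let $(A,B)$ be a $K$-factorization. We claim that, for finite sums with real coefficients,
\begin{equation}\label{key}
\sum\lambda_gA(g)=0\quad\Longrightarrow\quad\sum\lambda_g\,g=0.
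\end{equation}
Write $\sum\lambda_g g=(p,s)$. Pairing the relation on the left with $B(y,\beta)$ gives $s\beta=\ip{p}{y}$ for all $(y,\beta)\in D$. If $s\neq0$, the inequalities of Lemma \ref{ineq}(2) read $\ip{x-p/s}{y}\leq0$, so $C$ is a translated cone, which is excluded. Hence $s=0$. Then $\pm p\in0^+C$ by (F1), and $p=0$ because $C$ has no lines.

By (\ref{key}), there is a linear map $(\pi,\tau):\RR^m\to\RR^n\times\RR$ sending $A(g)$ to $g$ for every $g\in G$. Let $M$ be the linear span of $A(G)$ and $L=\{z\in M\mid\tau z=1\}$. Since $C$ has an extreme point, $L$ is non-empty, and $L[t]=\{z\in M\mid \tau z=t\}$ for $t=0,1$. Both inclusions in (\ref{lift}) now follow from (\ref{two}). If $x\in C[t]$, then $(x,t)$ is a nonnegative combination of vectors $g\in G$, and the same combination of the $A(g)$ is a preimage of $x$ in $K\cap L[t]$. If $z\in K\cap L[t]$, then
\[S((\pi z,\tau z),d)=\ip{z}{B(d)}\geq0\quad\text{for all }d\in D,\]
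where the equality holds on $A(G)$ and so by linearity on $M$. Thus $\pi z\in C[t]$.
\end{proof}

Although the proof uses homogeneous coordinates, it does not produce a lift of $\cone{G}$, the closed cone over $C$. There may be none.

\begin{example}\label{hyperbola}
Let $C=\{x\in\RR^2_+\mid x_1x_2\geq1\}$, and let $K$ be the cone of positive semidefinite $2\times2$ matrices. A proper $K$-lift of $C$ is obtained by fixing the off-diagonal entry at $1$ and projecting to the diagonal. Here $\cone{G}=\{(x,t)\in\RR^3_+\mid x_1x_2\geq t^2\}$. This cone and $K$ both have dimension three, so a $K$-lift would be a linear isomorphism between them. That is impossible, since $\cone{G}$ has the two-dimensional face $t=0$ and $K$ has no two-dimensional face.
\end{example}

\begin{remark}\label{variants}
Keeping only one value of $t$ proves two more theorems of \cite{WZ}.
\begin{enumerate}
\item In \cite[Theorem 3.8]{WZ}, $G$ is replaced by $C\times\{1\}$ and (\ref{lift}) is required only for $t=1$. Then (\ref{two}) holds for $t=1$, and the proof above applies with this value alone.
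\item In \cite[Theorem 3.15]{WZ}, $C$ is a full dimensional pointed cone, $G=\extr{C}\times\{0\}$, and $L$ must be a linear subspace. Here $V_1=V_0=C^o$ and $V_{-1}=\emptyset$, so $D=\extr{C^o}\times\{0\}$, and (\ref{two}) holds for $t=0$. The first half of the proof is unchanged. In the second half $s=0$ holds automatically, and we take $L=M$.
\end{enumerate}
\end{remark}

\subsubsection{$C$ contains lines}
Let $l_1,\ldots,l_k$ be an orthogonal basis of the lineality space $L_1=0^+C\cap(-0^+C)$, and let $C_0=C\cap L_1^\perp$. Then $C_0$ has no lines, $C=C_0+L_1$ and $0^+C=0^+C_0+L_1$. Hence (\ref{two}) holds with
\[G=(\extp{C_0}\times\{1\})\cup\bigl((\extr{0^+C_0}\cup\{\pm l_1,\ldots,\pm l_k\})\times\{0\}\bigr).\]

\begin{define}\label{factlines}
For this $G$, we call $S_C$ {\it $K$-factorizable} if there are maps $A,B$ as in Definition \ref{fact} and vectors $F_1,\ldots,F_k\in\RR^m$ with $\ip{A(x,t)}{F_j}=\ip{x}{l_j}$ for all $(x,t)\in G$ and all $j$.
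\end{define}

Deleting the vectors $(-l_j,0)$ from $G$ gives exactly \cite[Definition 3.17]{WZ}. Without them, however, a factorization need not give a lift.

\begin{example}\label{strip}
Let $C=[-1,1]\times\RR$, $l_1=(0,1)$ and $K=\RR^3_+$, with unit vectors $e_1,e_2,e_3$. Put $u=(1,0)$. Then $\extp{C_0}=D_1=\{\pm u\}$, while $\extr{0^+C_0}$, $D_2$ and $D_3$ are empty. The choice
\begin{gather*}
A(u,1)=e_1,\quad A(-u,1)=e_2,\quad A(l_1,0)=F_1=e_3,\\
B(u,1)=2e_2,\quad B(-u,1)=2e_1
\end{gather*}
satisfies every condition not involving $-l_1$. Suppose that $C=\pi(K\cap L)$. Since $C$ is not a cone, $L\neq\RR^3$. So $L$ is a plane which $\pi$ maps bijectively onto $\RR^2$, and $K\cap L$ contains a line. This is absurd, so the converse in \cite[Theorem 3.18]{WZ} fails. The converse in \cite[Theorem 3.20]{WZ} fails in the same way for $C=\RR_+\times\RR$ and $K=\RR^2_+$.
\end{example}

\begin{theorem}\label{lines}
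With Definition \ref{factlines}, both conclusions of Theorem \ref{main} hold for every full dimensional $C$ which is not a translated cone. They also hold for a full dimensional cone $C$, if only the vectors with $t=0$ are kept in $G$ and $L$ is required to be linear.
\end{theorem}
\begin{proof}
Given a proper lift, construct $A$ and $B$ as before and put $F_j=\pi^*l_j$. In the converse, once (\ref{two}) is known, the absence of lines served only to deduce $p=0$ from $\pm p\in0^+C$. Now $p\in L_1$, and pairing $\sum\lambda_gA(g)=0$ with $F_j$ gives $\ip{p}{l_j}=0$ for all $j$. So again $p=0$. For a cone, make the changes in Remark \ref{variants}(2) as well.
\end{proof}

Theorem \ref{lines} contains the direct implications of \cite[Theorems 3.18 and 3.20]{WZ}, the latter after changing the sign of each $F_j$, and it repairs their converses.

\subsection{$C$ is not full dimensional}
Let $E$ be the linear span of $C$. Composing $\pi$ with the orthogonal projection onto $E$ does not affect (\ref{lift}), so we may take $E$ as the ambient space. This replaces each $V_\beta$ by $V_\beta\cap E$, as in \cite[Section 3.2]{WZ}; we read the support function in the definition of $D_2'$ there as that of $C$. Full dimensionality entered our proofs only through Lemma \ref{ineq}, and a convex cone is always full dimensional in its span. The next lemma therefore extends Theorems \ref{main} and \ref{lines} and Remark \ref{variants} to sets of any dimension.

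\begin{lemma}
The conclusions of Lemma \ref{ineq} hold whenever $C$ spans $\RR^n$ linearly.
\end{lemma}
\begin{proof}
The proof of (1) is unchanged. For (2), use the two cones $V\cap\{\beta\geq0\}$ and $V\cap\{\beta\leq0\}$ in place of $V$. They are pointed, since a line through the origin in either has $\beta=0$ and $y\perp C$. Their extreme rays cut out $C$ and are treated as before, except that a ray spanned by $(y,0)$ may now have $\supp{y}<0$. In that case scale $y$ so that $\supp{y}=-1$. By (F2), the face $\RR_+y$ of $V_0$ meets $V_{-1}$ in the face $\{\lambda y\mid\lambda\geq1\}$, whose endpoint $y$ is then extreme in $V_{-1}$. So $(y,-1)\in D$, and this inequality implies $\ip{x}{y}\leq0$.
\end{proof}

\end{document}
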